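\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ent}{\mathrm{Ent}}
\allowdisplaybreaks

\begin{document}

\title{Exact Single-Sample Marginals of Learning Algorithms:\\ A Converse to Strong Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning algorithm that runs on a set $S$ of $n$ independent samples induces a joint law $P$ of its output $W$ and one training sample $Z$. We ask which laws can occur, and how much information the algorithm must use. Two necessary conditions are classical: the strong data processing constant $s^*$ of $P$ is at most $1/n$, and $I(W;S)\ge nI(W;Z)$. We prove a converse. If the likelihood ratio of $P$ lies in $[\delta,K]$ and $ns^*\log K\le c(\epsilon\delta)^6$, then some algorithm produces \emph{exactly} the law $P$, with $I(W;S)\le(1+\epsilon)nI(W;Z)$. The constant $c$ is universal, and both the factor $\log K$ and a power of $\delta$ are necessary. As consequences, we bound the worst-case generalization error on both sides by single-letter expressions whose leading constants are arbitrarily close, and we identify the information bottleneck curve with the least distribution mismatch that can explain a given law $P$.
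\end{abstract}

\section{Introduction}
An algorithm overfits when its output is correlated with the individual training samples. For every loss function and every test distribution, the expected generalization error depends on the algorithm only through one object: the joint law of the output $W$ and a uniformly chosen training sample $Z$. To know the best possible generalization bounds, one therefore has to know which joint laws an algorithm can produce.

Masiha, Gohari, Yassaee and Aref \cite{MGYA} arrive at this question from the mutual information bounds of \cite{RZ,XR}. They observe that the best bound under a constraint $I(W;S)\le r$ is an $n$-letter rate-distortion function $\D_1(r)$, and they relax it to a single-letter function $\D_2(r/n)$. The relaxation is loose because one hypothesis cannot depend strongly on many independent samples. In \cite[Section 4]{MGYA} they ask for the set of possible marginals $(W,Z_i)$, and they propose auxiliary loss functions as a way to cut this set down.

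\textbf{The marginal problem:} We answer this question in terms of the strong data processing constant $s^*$ of Ahlswede and G\'acs \cite{AG,AGKN}. A law that comes from $n$ independent samples has $s^*\le 1/n$. Theorem \ref{thm:exact} shows the converse for laws whose likelihood ratio is bounded above and below: such a law is produced exactly by an algorithm on $n$ samples as soon as $ns^*$ is below a constant. Moreover, the information that this algorithm uses approaches the single-letter lower bound $nI(W;Z)$ as $ns^*\to0$. The sizes of the hypothesis and instance spaces play no role. Thus $1/s^*$ has an operational meaning: it is the order of the largest number of mutually independent variables that can each have the prescribed joint law with $W$.

\textbf{Earlier work:} Feasibility of prescribed marginals has a dual description by infinitely many $n$-letter inequalities \cite{Strassen,Border}. Explicit descriptions are known for two independent signals about a binary state, and information-theoretic necessary conditions are known for more signals \cite{GKRS,HST}.

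The results closest to ours come from the theory of suprema of processes \cite{Talagrand}. Liu \cite{Liu} characterized the largest mean of a Gaussian process at a random index with a given law, and van Handel \cite{vH} deduced that every subgaussian vector is dominated in convex order by a constant multiple of a Gaussian vector. Following the Bayesian approach of Zadik \cite{Zadik}, Liu and Zadik \cite{LZ} gave the corresponding characterization for Bernoulli processes, strengthening \cite{BL}. Further convex-order comparisons appear in \cite{Weak}, and nonnegative empirical processes are treated in \cite{PP}.

All of these results lose a multiplicative constant. In our setting such a loss means that $P$ is produced only after being mixed with a fixed, large proportion of the product of its marginals. For Gaussian data the constant can be traded for sample size by rescaling. For general data no such trade is available, because part of the generalization error does not decay as the sample grows. Pham \cite{Pham} removed the constant for nonnegative selector processes under a combinatorial covering hypothesis. That result does not treat signed losses or information cost. The content of our theorem is that the constant can be removed from the marginal and from the information at the same time, under a single-letter hypothesis.

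\textbf{Organization:} Section \ref{sec:marginal} defines the problem and states the main results. Section \ref{sec:gen} applies them to generalization error and distribution mismatch. Section \ref{sec:further} describes the method and what remains open. Section \ref{sec:proofs} contains the proofs.

\textbf{Notation and preliminaries:} The spaces $\cW$ and $\cZ$ are finite, logarithms are natural, and $C,c$ denote positive universal constants. For a measure $\lambda$ on $\cZ$ we write $\lambda(g)=\sum_z\lambda(z)g(z)$. A function of $(w,z)$ is written $g_w(z)$. We put
\[
\phi(x)=x\log x-x+1,\qquad \psi(x)=\min(x^2,|x|).
\]
Since the convex conjugate of $\phi$ is $e^\theta-1$,
\begin{equation}\label{eq:fenchel}
(x-1)\theta\le\phi(x)+\theta^2\qquad\text{for }x\ge0,\ |\theta|\le1.
\end{equation}
We use the Donsker--Varadhan inequality $\E_Q[G]\le D(Q\|R)+\log\E_R[e^G]$, in which equality holds for $Q\propto e^GR$.

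We write $N\sim\Poi(\lambda)$ if the counts $N(z)$ are independent Poisson variables with means $\lambda(z)$. For a Poisson process $Y$ with finite intensity $\Lambda$, the Mecke formula \cite{LP} states that
\[
\E\sum_{x\in Y}G(Y,x)=\int\E[G(Y+\delta_x,x)]\,\Lambda(dx).
\]
The Cauchy density with scale $\sigma$ is denoted by $p_\sigma$. It satisfies $p_\sigma*p_\tau=p_{\sigma+\tau}$ and $p_\sigma(x)\ge\sigma/(4(\sigma^2+x^2))$. By \cite{CN},
\begin{equation}\label{eq:cauchy}
D\big(p_\sigma\,\|\,p_\sigma(\cdot-\Delta)\big)=\log\Big(1+\frac{\Delta^2}{4\sigma^2}\Big).
\end{equation}

\section{The marginal problem}\label{sec:marginal}
\subsection{Problem Definition}
Let $P$ be a joint law of $(W,Z)$ on $\cW\times\cZ$ with marginals $\pi$ and $\mu$. After discarding null points, we may assume that both have full support. Define
\[
f_w(z)=\frac{P(w,z)}{\pi(w)\mu(z)},\qquad \iota=I(W;Z),\qquad s^*(P)=\sup_{U-W-Z}\frac{I(U;Z)}{I(U;W)},
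\]
where the supremum is over Markov chains with $I(U;W)>0$ (and is zero if there are none). For any such chain,
\begin{equation}\label{eq:IUZ}
I(U;Z)=\E\,\mu\big(\phi(\E[f_W|U])\big).
\end{equation}

\begin{definition}
The law $P$ is $n$-realizable if there is an algorithm $P_{W|S}$, with $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$, such that $(W,Z_i)\sim P$ for every $i$. The least value of $I(W;S)$ among such algorithms is denoted by $J_n(P)$. The largest $n$ for which $P$ is $n$-realizable is denoted by $n^*(P)$.
\end{definition}

Symmetry is no restriction. Shuffling the input of an arbitrary algorithm replaces each marginal $(W,Z_i)$ by the average of these marginals, and does not increase $I(W;S)$.

Suppose that $P$ is $n$-realizable, and let $U$ be generated from $W$. Independence of the samples gives $nI(U;Z)\le I(U;S)\le I(U;W)$. Taking the supremum over $U$, and separately taking $U=W$, yields the two classical necessary conditions
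\begin{equation}\label{eq:necessary}
n\,s^*(P)\le1,\qquad J_n(P)\ge n\iota .
\end{equation}

\subsection{Sufficient conditions}
Our main result is a converse to both inequalities in \eqref{eq:necessary}.

\begin{theorem}\label{thm:exact}
Let $\delta,\epsilon\in(0,1]$ and $K\ge2$, and suppose that $\delta\le f\le K$. If
\[
n\,s^*(P)\log K\le c\,(\epsilon\delta)^6,
\]
then $P$ is $n$-realizable and $J_n(P)\le(1+\epsilon)\,n\iota$. In particular,
\[
\Big\lfloor\frac{c\,\delta^6}{s^*(P)\log K}\Big\rfloor\le n^*(P)\le\frac1{s^*(P)}.
\]
\end{theorem}
The proof is given in Section \ref{pf:exact}. It rests on the following version, which allows $f$ to vanish. Write $P^{(\delta)}=(1-\delta)P+\delta\,(\pi\times\mu)$.

\begin{theorem}\label{thm:general}
Let $\delta\in(0,1]$ and $K\ge2$, and suppose that $f\le K$. If $n\,s^*(P)\log K\le c\,\delta^6$, then $P^{(\delta)}$ is $n$-realizable and $J_n(P^{(\delta)})\le n\iota$.
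\end{theorem}
The proof is given in Section \ref{pf:general}.

\begin{remark}
Theorem \ref{thm:exact} contains a convex-order comparison with no scaling factor. Let $\nu$ be a random probability measure on $\cZ$ that takes finitely many values, has mean $\mu$ and satisfies $\delta\mu\le\nu\le K\mu$. Suppose that its Laplace transform is dominated by that of the empirical measure of $m$ samples:
\[
\E e^{m\nu(\theta)}\le\mu(e^\theta)^m\qquad\text{for all }\theta:\cZ\to\mathbb R.
\]
Take $W=\nu$ and $Z\sim\nu$. Given $U=u$, apply the Donsker--Varadhan inequality with $\theta=\log\E[f_W|U=u]$. This gives $mI(U;Z)\le I(U;W)$, so $s^*\le1/m$. Hence for $n\le c\delta^6m/\log K$ there is a coupling with $\E[\hat\mu_n|\nu]=\nu$, where $\hat\mu_n$ is the empirical measure of $n$ independent samples. By Jensen's inequality, $\E\Psi(\nu)\le\E\Psi(\hat\mu_n)$ for every convex $\Psi$.
\end{remark}

\subsection{Necessity of the assumptions}
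Neither bound on the likelihood ratio can be dropped, and the dependence on $K$ is optimal.

\begin{theorem}\label{thm:sharp}
Let $J\ge1$ and $M\ge10J$ be integers, let $K=2^J$, and let $0\le\delta\le1/32$. There is a law $P$ with $\delta\le f\le K$ and $s^*(P)\le1/M$ for which
\[
n^*(P)\le1+\frac{12\,\delta M}{\log K}\le 1+\frac{12\,\delta}{s^*(P)\log K}.
\]
\end{theorem}
The proof is given in Section \ref{pf:sharp}. With $\delta=0$ and $J=1$, we obtain laws with $f\le2$ and arbitrarily small $s^*$ that are not even $2$-realizable.

\section{Generalization error and distribution mismatch}\label{sec:gen}
\subsection{Two-sided bounds on the generalization error}
Fix a loss $\ell:\cW\times\cZ\to\mathbb R$, a training distribution $\mu$ and a test distribution $\mu_{\rm test}$. Let $L(w)=\mu_{\rm test}(\ell(w,\cdot))$. The worst-case generalization error of \cite{MGYA} is
\[
\D_1(r)=\sup_{P_{W|S}:\,I(W;S)\le r}\E\Big[L(W)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\Big].
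\]
Define the single-letter function
\[
\D_*(r,t)=\sup\big\{\E[L(W)-\ell(W,Z)]:\ Z\sim\mu,\ I(W;Z)\le r,\ s^*(P_{WZ})\le t\big\},
\]
and let $\D_*^0$ be the same function with $\mu_{\rm test}=\mu$. Removing the constraint on $s^*$ gives the function $\D_2$ of \cite[Theorem 2]{MGYA}.

\begin{corollary}\label{cor:gen}
Let $K=\max\{2,1/\min_z\mu(z)\}$, $\delta\in(0,1]$ and $t_n=c\delta^6/(n\log K)$. For every loss, test distribution and $r\ge0$,
\[
\D_*(r/n,t_n)-\delta\,\D_*^0(r/n,t_n)\ \le\ \D_1(r)\ \le\ \D_*(r/n,1/n).
\]
Without mismatch, the lower bound equals $(1-\delta)\D_*(r/n,t_n)$.
\end{corollary}
The proof is given in Section \ref{pf:gen}. The two sides use the same information budget, and the error term does not involve the mismatch.

\begin{remark}
The auxiliary loss method of \cite[Theorem 11]{MGYA} adds to $\D_2$ the constraint $\E\tilde\ell(W,Z)\ge v_n$, where $v_n$ is the expected minimal empirical risk of an auxiliary loss $\tilde\ell$ on $n$ samples. The $n$-realizable laws form a compact convex set on which the minimum of $\E\tilde\ell(W,Z)$ is $v_n$. Imposing the constraint for all $\tilde\ell$ is therefore the same as imposing $n$-realizability. Let $\tilde\D_2^{(m)}$ be the resulting bound when the constraints are computed with $m$ samples. By \eqref{eq:necessary} and Corollary \ref{cor:gen}, without mismatch,
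\[
(1-\delta)\,\tilde\D_2^{(m)}(r/n)\le\D_1(r)\le\tilde\D_2^{(n)}(r/n)\qquad\text{for } m\ge Cn\delta^{-6}\log K .
\]
So auxiliary losses close the gap between $\D_1$ and $\D_2$, up to this change of sample size.
\end{remark}

\subsection{The mismatch needed to explain a marginal}
A law that is not $n$-realizable can still arise if the training set is not distributed as $\mu^{\otimes n}$. Let $\gamma_n(P)$ be the minimum of $\frac1nD(P_S\|\mu^{\otimes n})$ over all joint laws of $(W,S)$ with $(W,Z_i)\sim P$ for every $i$. Let
\[
\mathsf B(t)=\max_{U-W-Z}\Big\{I(U;Z)-\frac1tI(U;W)\Big\}
\]
be the information bottleneck functional \cite{TPB}.

\begin{theorem}\label{thm:mismatch}
Suppose that $\delta\le f\le K$ with $K\ge2$. Let $\epsilon\in(0,1)$ and $m=Cn(K/\delta)^6\log(K/\delta)$. Then
\[
\mathsf B(n)\le\gamma_n(P)\le\frac{\mathsf B(m/\epsilon)}{1-\epsilon}.
\]
The upper bound is attained by drawing a random training distribution $\mu'$ and then drawing $S$ i.i.d.\ from $\mu'$.
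\end{theorem}
The proof is given in Section \ref{pf:mismatch}.

\section{Further remarks}\label{sec:further}
The proof of Theorem \ref{thm:general} works with a Poisson number of samples, and by duality with an arbitrary auxiliary loss. This loss is split into a chained part and a remainder that is small in mean. Such decompositions are central to \cite{BL,Talagrand}. Ours (Lemma \ref{lem:decomp}) adapts the Cauchy channel and the absolute-deviation estimator of Liu and Zadik \cite{LZ} to Poisson samples and soft maxima. This step loses large constants, but they end up multiplying only error terms.

The main term is then carried through three steps that lose almost nothing.
\begin{enumerate}
\item Each scale of the remainder is given its own independent sample. For Poisson samples this analogue of Talagrand's chopping \cite{Talagrand} holds with constant one (Lemma \ref{lem:chop}).
\item The law $P$ is planted in these samples sequentially, in the manner of an innovations process \cite{Bremaud}, at an information cost of essentially $\iota$ per sample (Lemma \ref{lem:plant}).
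\item Size-biasing converts the Poisson sample into a sample of fixed size.
\end{enumerate}
The chained part is made negligible by carrying out the first two steps at a larger sample size.

The exponent $6$ is not optimized. Theorem \ref{thm:sharp} shows only that the exponent of $\delta$ is at least $1$, and we do not know its true value. The algorithm is obtained from the minimax theorem, so we make no claim about computing it efficiently.

\section{Proofs of the results}\label{sec:proofs}
Throughout, $s=s^*(P)$.

\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:exact}
We deduce it from Theorem \ref{thm:general}. Let $\delta'=\epsilon\delta/20$ and $t=1/(1-\delta')$, so that $t-1\le\epsilon\delta/10$. Put $f'=1+t(f-1)$. Then $0\le f'\le K^2$, and $f'$ is the likelihood ratio of a law $P'$ with marginals $\pi,\mu$ and $(P')^{(\delta')}=P$.

For $x\ge\delta-1$ and $v\in[0,1]$ we have $1+vtx\ge(1-\epsilon/10)(1+vx)$. Hence
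\[
\phi(1+tx)=t^2x^2\int_0^1\frac{1-v}{1+vtx}\,dv\le\frac{(1+\epsilon/10)^2}{1-\epsilon/10}\,\phi(1+x)\le(1+\epsilon)\phi(1+x).
\]
By \eqref{eq:IUZ}, passing from $P$ to $P'$ multiplies every $I(U;Z)$ by at most $1+\epsilon$. So $s^*(P')\le2s$, and the mutual information of $P'$ is at most $(1+\epsilon)\iota$. Now apply Theorem \ref{thm:general} to $P'$ with parameters $\delta'$ and $K^2$. The bounds on $n^*(P)$ follow by taking $\epsilon=1$ and from \eqref{eq:necessary}. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{pf:general}
We may assume that $\iota>0$.

\subsubsection{Poisson samples}
For an intensity $\lambda$ and a function $g_w(z)$, define
\[
\F_\lambda(g)=\max\big\{\E[(N-\lambda)(g_W)]-I(W;N)\big\},\qquad
\T_\lambda(g)=\E\,\lambda\big((f_W-1)g_W\big),
\]
where the maximum is over couplings of $W\sim\pi$ and $N\sim\Poi(\lambda)$. The independent coupling shows that $\F_\lambda\ge0$.

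The kernels $P_{W|N}$ form a compact convex set under pointwise convergence. On this set, the expectation of any function of $(W,N)$ with linear growth is affine and continuous, and $\E D(P_{W|N}\|\pi)$ is convex and continuous. Introduce multipliers $a_w$ for the constraint $W\sim\pi$. The minimax theorem and the Donsker--Varadhan formula give
\begin{equation}\label{eq:dual}
\F_\lambda(g)=\inf_{a\in\mathbb R^{\cW}}\Big\{\E\log\sum_w\pi(w)e^{(N-\lambda)(g_w)+a_w}-\pi(a)\Big\}.
\end{equation}

For every integer $A\ge1$,
\begin{equation}\label{eq:split}
\F_{A\lambda}(g)\le A\,\F_\lambda(g).
\end{equation}
Indeed, assigning independent uniform labels to the points splits $N\sim\Poi(A\lambda)$ into independent processes $N^1,\dots,N^A\sim\Poi(\lambda)$, and $\sum_kI(W;N^k)\le I(W;N)$.

\begin{lemma}\label{lem:chop}
Let $\chi_0,\dots,\chi_J$ be nondecreasing functions with $\sum_j\chi_j(u_w(z))=u_w(z)$ for all $w,z$. Let $N,N_0,\dots,N_J\sim\Poi(\lambda)$ be independent. For every $a\in\mathbb R^{\cW}$,
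\[
\E\log\sum_w\pi(w)e^{(N-\lambda)(u_w)+a_w}\ \ge\ \E\log\sum_w\pi(w)e^{\sum_j(N_j-\lambda)(\chi_j(u_w))+a_w}.
\]
In particular, $\F_\lambda(u_+)\le\F_\lambda(u)$, where $u_+=\max(u,0)$.
\end{lemma}
\begin{proof}
The terms involving $\lambda$ agree on both sides, so we absorb them into $a$. For $t\in[0,1]$, take independent $N\sim\Poi(t\lambda)$ and $N_j\sim\Poi((1-t)\lambda)$, and consider
\[
\E\log\sum_w\pi(w)\exp\Big(N(u_w)+\sum_jN_j(\chi_j(u_w))+a_w\Big).
\]
The derivative of $\E G(X)$ with respect to the mean of a Poisson variable $X$ is $\E[G(X+1)-G(X)]$. So the derivative of the display in $t$ is
\[
\sum_z\lambda(z)\,\E\Big[\log\big\langle e^{u_w(z)}\big\rangle-\sum_j\log\big\langle e^{\chi_j(u_w(z))}\big\rangle\Big],
\]
where $\langle\cdot\rangle$ averages over $w$ with weights proportional to the summands. The positive functions $e^{\chi_j}$ are nondecreasing in the same real variable $u_w(z)$. By Chebyshev's association inequality, the mean of their product is at least the product of their means. The derivative is therefore nonnegative, which proves the first claim.

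For the second, take $\chi_0(x)=\max(x,0)$ and $\chi_1(x)=\min(x,0)$, remove $N_1$ by Jensen's inequality, and use \eqref{eq:dual}.
\end{proof}

\subsubsection{Decomposing the loss}
\begin{lemma}\label{lem:decomp}
Let $\lambda=m\mu$ and $B>\F_\lambda(g)$. There is a decomposition $g=h+u$ with $\E\,\lambda(\psi(u_W))\le CB$ such that, for every $\eta\in(0,1]$:
\begin{enumerate}
\item[(i)] if $A\ge\eta^{-2}$, then $|\E(N-A\lambda)(h_W)|\le CA\eta B$ for every coupling of $W\sim\pi$ with $N\sim\Poi(A\lambda)$;
\item[(ii)] if $ms\le\eta^2$, then $|\T_\lambda(h)|\le C\eta B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W\sim\pi$. Independently, take a Poisson process of intensity $2\lambda$ and give each of its points $z$ an independent standard Cauchy variable $\xi$. For $\sigma>0$, let $Y_\sigma$ be the collection of pairs $(z,g_W(z)+\sigma\xi)$. Given $W$, this is a Poisson process with intensity $2\lambda(z)p_\sigma(y-g_W(z))\,dy$. Let $W'$ be a fresh draw from the posterior of $W$ given $Y_\sigma$, and define
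\[
I(\sigma)=I(W;Y_\sigma),\qquad d(\sigma)=\E\,\lambda\Big(\frac{\Delta^2}{\sigma^2+\Delta^2}\Big),\qquad \Delta=g_{W'}-g_W .
\]
The function $I$ is nonincreasing, because adding Cauchy noise increases the scale. Clearly $d(\sigma)=O(\sigma^{-2})$. Comparing with the process for $g=0$ and using \eqref{eq:cauchy} shows that $I(\sigma)=O(\sigma^{-2})$.

\emph{Step 1: information is controlled by distortion.} We claim that
\begin{equation}\label{eq:info}
I(\sigma)-I(2\sigma)\le6\,d(2\sigma),\qquad\text{and hence}\qquad I(\sigma)\le6\sum_{k\ge1}d(2^k\sigma).
\end{equation}
Generate $Y_{2\sigma}$ by adding independent noise with density $p_\sigma$ to each mark $y$ of $Y_\sigma$, obtaining a mark $y'$. Then $I(\sigma)-I(2\sigma)$ is the conditional mutual information between $W$ and the marks $y$, given $Y_{2\sigma}$. Given $W$ and $Y_{2\sigma}$, these marks are independent, with laws of the form $Q(\cdot|g_W(z),y')$.

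We bound the conditional information by the divergence from a product reference law. At the point $(z,y')$ we use $Q(\cdot|g_{W''}(z),y')$, where $W''$ is drawn from the posterior computed from $Y_{2\sigma}$ with that point removed. The Mecke formula turns $W''$ into a posterior draw $W'$ at scale $2\sigma$, and makes $y'$ a fresh variable with density $p_{2\sigma}(\cdot-g_W(z))$. The chain rule for divergence and \eqref{eq:cauchy} now give
\[
I(\sigma)-I(2\sigma)\le2\,\E\,\lambda\Big(\log\frac{1+\Delta^2/4\sigma^2}{1+\Delta^2/16\sigma^2}\Big)\le6\,\E\,\lambda\Big(\frac{\Delta^2}{16\sigma^2+\Delta^2}\Big)\le6\,d(2\sigma).
\]

\emph{Step 2: distortion is controlled by $\F_\lambda(g)$.} We claim that
\begin{equation}\label{eq:area}
\int_\sigma^\infty d(\tau)\,d\tau\le36\big(\F_\lambda(g)+I(\sigma)\big).
\end{equation}
Fix $a\in\mathbb R^{\cW}$ and put
\[
H_\sigma(w)=\sum_{(z,y)\in Y_\sigma}\min(g_w(z),y)-\lambda(g_w)+a_w,\qquad
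F(\sigma)=\E\log\sum_w\pi(w)e^{H_\sigma(w)-H_\sigma(W)} .
\]
The differences $H_\sigma(w)-H_\sigma(W)$ are bounded, uniformly in $\sigma$, by a multiple of one plus the number of points. Applying the Donsker--Varadhan inequality with the posterior gives
\[
F(\sigma)\ge\E[H_\sigma(W')-H_\sigma(W)]-I(\sigma)=-I(\sigma).
\]
As $\sigma\to\infty$, only the points with $\xi>0$ contribute to the differences. They form a process $N\sim\Poi(\lambda)$ that is independent of $W$. So $F(\infty)$ is the expression in braces in \eqref{eq:dual}.

The contribution of one point to $H_\sigma(w)-H_\sigma(W)$ is $\min(g_w(z)-g_W(z),\sigma\xi)-\min(0,\sigma\xi)$. This is Lipschitz in $\sigma$. Its derivative is $|\xi|$ if the mark $y$ lies between $g_W(z)$ and $g_w(z)$, and is zero otherwise. Write $V=g_W(z)$, $V'=g_{W'}(z)$ and $k(x)=\max(x,0)\,p_\sigma(x)$. By the Mecke formula, for almost every $\sigma$,
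\[
F'(\sigma)=\frac2\sigma\sum_z\lambda(z)\int\E\big[\rho\,k(y-V)+(1-\rho)\,k(V-y)\big]\,dy .
\]
Here $\rho$ is the probability of $\{w:g_w(z)>y\}$ under the measure proportional to $\pi(w)e^{H_\sigma(w)}$, computed after adding the point $(z,y)$ to $Y_\sigma$.

Since $\rho$ depends only on $(Y_\sigma,z,y)$, we may replace $V$ by $V'$ in the second term. The integrand is then at least $\E\min\{k(y-V),k(V'-y)\}$. If $\Delta=V'-V>0$, then on the middle third of $[V,V']$ this minimum is at least $\sigma\Delta/(12(\sigma^2+\Delta^2))$. As $\Delta$ is symmetric, we get $F'(\sigma)\ge d(\sigma)/36$. Integrating and taking the infimum over $a$ proves \eqref{eq:area}.

\emph{Step 3: choice of scales.} Let $X=\int_{500}^\infty d(\tau)\,d\tau<\infty$. By \eqref{eq:info},
\[
250\,I(500)\le\int_{250}^{500}I(\tau)\,d\tau\le3X .
\]
Inserting this in \eqref{eq:area} gives $X\le72\,\F_\lambda(g)$. Also $X=\int_{500}^{1000}\sum_{j\ge0}2^jd(2^j\tau)\,d\tau$. Hence there is $\sigma_0\in[500,1000]$ such that, with $\sigma_j=2^j\sigma_0$, we have $\sum_j\sigma_jd(\sigma_j)\le CB$. By \eqref{eq:info}, also $\sum_j\sigma_jI(\sigma_j)\le CB$.

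\emph{Step 4: the decomposition.} Fix a large integer $J$. Let $W_0,\dots,W_{J-1}$ be conditionally independent given $W$, with $(W,W_j)$ distributed as $(W,W')$ at scale $\sigma_j$. Put
\[
U_j=(W_j,\dots,W_{J-1}),\qquad v_j=g_{W_j}\ \ (j<J),\qquad v_J=0,\qquad e_j=\min\{(g_W-v_j)^2/\sigma_j^2,1\}.
\]
Conditional independence gives $I(W;U_j)\le\sum_{k\ge j}I(\sigma_k)$. Moreover $\sigma_J\E\lambda(e_J)\to0$ as $J\to\infty$. So for large $J$ we have $|g|\le\sigma_J$ and
\begin{equation}\label{eq:budget}
\sum_{j<J}\sigma_jI(W;U_j)+\sum_{j\le J}\sigma_j\,\E\,\lambda(e_j)\le CB .
\end{equation}

Work at a fixed $z$. Let $j_0$ be the largest $j<J$ with $|v_j-v_{j+1}|>3\sigma_j$, or $-1$ if there is none. Define
\[
h_j=(v_j-v_{j+1})\mathbf 1[j>j_0].
\]
Then $h_j$ is a function of $(U_j,z)$, the sum of the $h_j$ is $v_{j_0+1}$, and
\begin{equation}\label{eq:hj}
|h_j|\le3\sigma_j,\qquad h_j^2\le18\,\sigma_j^2(e_j+e_{j+1}).
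\end{equation}
Let $j_1$ be the largest $j$ with $|g_W-v_j|>\sigma_j$, or $-1$ if there is none. Then $j_0\le j_1<J$. If $j_1=-1$, then $(g_W-v_{j_0+1})^2=\sigma_0^2e_0$. Otherwise $e_{j_1}=1$ and
\[
|g_W-v_{j_0+1}|\le\sigma_{j_1+1}+\sum_{j=j_0+1}^{j_1}3\sigma_j\le8\sigma_{j_1}.
\]
In both cases, $\psi(g_W-v_{j_0+1})\le C\sum_j\sigma_je_j$.

Set $h_w=\E[\sum_jh_j\,|\,W=w]$ and $u=g-h$. There is a convex function between $\psi$ and $2\psi$, so Jensen's inequality and \eqref{eq:budget} give $\E\lambda(\psi(u_W))\le CB$.

\emph{Step 5: the chained part.} Let $\theta=\pm\eta h_j/(3\sigma_j)$, which is a function of $(U_j,z)$ with $|\theta|\le1$. In case (i), generate the $W_j$ from $W$ independently of $N$. The Donsker--Varadhan inequality, applied given $U_j$, yields
\[
\frac1A\,\E(N-A\lambda)(\theta)\le\frac1AI(U_j;N)+\E\lambda(e^\theta-1-\theta)\le\eta^2I(U_j;W)+\E\lambda(\theta^2).
\]
In case (ii), \eqref{eq:fenchel} and \eqref{eq:IUZ} yield
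\[
\E\,\lambda((f_W-1)\theta)\le mI(U_j;Z)+\E\lambda(\theta^2)\le\eta^2I(U_j;W)+\E\lambda(\theta^2).
\]
Multiply by $3\sigma_j/\eta$, sum over $j$, and use \eqref{eq:hj} and \eqref{eq:budget}.
\end{proof}

\subsubsection{Planting the marginal}
\begin{lemma}\label{lem:plant}
Let $\Lambda=M\mu$, $\kappa=\log(K+1)$ and $\eta\le1/38$. Suppose that $f\le K$ and $Ms\kappa\le\eta^3$. Then for every $u$,
\[
\T_\Lambda(u)\le\F_\Lambda(u)+M\iota+C\eta R,\qquad\text{where }R=\F_\Lambda(u)+M\iota+\E\,\Lambda(\psi(u_W)).
\]
\end{lemma}
\begin{proof}
Put $\Sigma(u)=\E\,\Lambda\big((1+f_W)\psi(u_W)\big)$. The main step is to show that, for every $u$,
\begin{equation}\label{eq:plant}
\T_\Lambda(u)\le\F_\Lambda(u)+(1+\eta)M\iota+19\,\eta\,\Sigma(u).
\end{equation}

\emph{Step 1: layers.} Let $t_0=\kappa/\eta\ge1$ and $t_j=2^{j-1}t_0$ for $j\ge1$. Define
\[
\chi_0(x)=\mathrm{sign}(x)\min(|x|,t_0),\qquad \chi_j(x)=\mathrm{sign}(x)\min\{\max(|x|-t_j,0),\,t_j\}\quad(j\ge1).
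\]
These functions are nondecreasing, $|\chi_j|\le t_j$, and finitely many of them, say $\chi_0,\dots,\chi_J$, sum to the identity on the range of $u$. Also
\begin{equation}\label{eq:layers}
\sum_{j\ge0}\frac{\chi_j(x)^2}{t_j}\le\psi(x),\qquad\sum_{j\ge1}t_j\mathbf 1[|x|>t_j]\le2\psi(x).
\end{equation}

\emph{Step 2: a sequential coupling.} Fix a large integer $Q$; below, $o(1)$ refers to $Q\to\infty$. Draw $W\sim\pi$. For $j=J,J-1,\dots,0$ in this order, make $Q$ passes through $\cZ$, generating one bit at each visit to a point $z$. At such a visit, let $\cH$ denote all earlier bits, write $f=f_W(z)$, and put
\[
X=\chi_j(u_W(z)),\qquad\hat f=\E[f|\cH],\qquad b=\E[f|\cH,X],\qquad q=1+\frac{b-\hat f}{\max(1,\hat f)} .
\]
Given $W$ and $\cH$, the bit equals one with probability $pq$, where $p=\Lambda(z)/Q$.

We have $0\le q\le1+b\le K+1$ and $\E[q|\cH]=1$. So when $W$ is not observed, the bits are independent, and each is Bernoulli with its own parameter $p$. Let $N_j(z)$ count the ones generated at $z$ in layer $j$. As $Q\to\infty$, the $N_j$ converge to independent $\Poi(\Lambda)$ processes, in law and in first moments.

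Let $U_j$ consist of all bits of the layers $k\ge j$, let $U_{J+1}$ be constant, and put $I_j=I(W;U_j|U_{j+1})$. Apply the Donsker--Varadhan inequality to this coupling, for a fixed $a$, and then let $Q\to\infty$. Lemma \ref{lem:chop} and \eqref{eq:dual} give
\begin{equation}\label{eq:value}
\F_\Lambda(u)\ge\limsup_{Q\to\infty}\Big\{\sum_{\text{visits}}p\,\E[(q-1)X]-\sum_jI_j\Big\}.
\end{equation}

\emph{Step 3: the information cost.} One visit contributes
\[
\E\,D\big(\mathrm{Ber}(pq)\,\|\,\mathrm{Ber}(p)\big)\le p\,\E\phi(q)+O(Q^{-2})
\]
to $I_j$. Given $\cH$, write $\Ent(Y)=\E[\phi(Y)|\cH]-\phi(\E[Y|\cH])$. This functional is homogeneous and subadditive, and $q$ equals either $b+(1-\hat f)$ with $\hat f\le1$, or $b/\hat f$ with $\hat f>1$. Hence
\[
\E[\phi(q)|\cH]=\Ent(q)\le\Ent(b)\le\Ent(f)\le\E[\phi(f)|\cH].
\]
Summing over the visits of layer $0$ gives
\begin{equation}\label{eq:I0}
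I_0\le M\iota+o(1).
\end{equation}

For $j\ge1$, let $E$ be the event $X\ne0$, that is, $|u_W(z)|>t_j$, and let $\alpha=\mathbb P(E|\cH)$. Off $E$, the variable $q$ takes a single value $q_0$, and $(1-\alpha)q_0\le1$. If $q_0>1$, then $\log q_0\le\min\{\kappa,\log\frac1{1-\alpha}\}\le2\alpha\kappa$. Therefore
\[
\E[\phi(q)|\cH]=\E[q\log q|\cH]\le\kappa\,\E[q\mathbf 1_E|\cH]+2\alpha\kappa\le3\kappa\,\E[(1+f)\mathbf 1_E|\cH].
\]
By \eqref{eq:layers}, and because $t_j\ge\kappa/\eta$,
\begin{equation}\label{eq:Ij}
\sum_{j\ge1}t_jI_j\le6\kappa\,\Sigma(u)+o(1),\qquad\sum_{j\ge1}I_j\le6\eta\,\Sigma(u)+o(1).
\end{equation}

\emph{Step 4: the value lost.} We have $\T_\Lambda(u)=\sum_{\text{visits}}p\,\E[(f-1)X]$. At each visit,
\[
\E[(f-1)X|\cH]-\E[(q-1)X|\cH]=(\hat f-1)\tilde X,
\]
where $\tilde X=\E[X|\cH]$ if $\hat f\le1$, and $\tilde X=\E[fX|\cH]/\hat f$ otherwise. In both cases $|\tilde X|\le t_j$ and $\tilde X^2\le\E[(1+f)X^2|\cH]$. By \eqref{eq:fenchel} with $\theta=\eta\tilde X/t_j$,
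\[
(\hat f-1)\tilde X\le\frac{t_j}\eta\,\phi(\hat f)+\frac\eta{t_j}\,\E[(1+f)X^2|\cH].
\]
In layer $j$, the history $\cH$ is a function of $U_j$. By Jensen's inequality, \eqref{eq:IUZ} and the definition of $s$,
\[
\sum_{\text{visits in layer }j}p\,\E\phi(\hat f)\le M\,I(U_j;Z)\le Ms\sum_{k\ge j}I_k .
\]
Note that $\sum_{j\le k}t_j=2t_k$ for $k\ge1$. Using \eqref{eq:layers}, \eqref{eq:I0}, \eqref{eq:Ij} and $Ms\kappa\le\eta^3$, the total value lost is at most
\[
\frac{Ms}\eta\Big(t_0I_0+2\sum_{k\ge1}t_kI_k\Big)+\eta\,\Sigma(u)\le\eta M\iota+13\,\eta\,\Sigma(u)+o(1).
\]
Together with \eqref{eq:value}, \eqref{eq:I0} and \eqref{eq:Ij}, this proves \eqref{eq:plant}.

\emph{Step 5: bounding $\Sigma(u)$.} For $x,f\ge0$,
\[
(1+f)\psi(x)\le(f-1)x+3\psi(x)+\phi(f).
\]
This is immediate for $x\ge1$, and follows from \eqref{eq:fenchel} with $\theta=x^2-x$ for $x\le1$. Writing $u=u_+-u_-$ with $u_\pm\ge0$, we obtain
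\begin{equation}\label{eq:Sigma}
\Sigma(u_\pm)\le\T_\Lambda(u_\pm)+3R .
\end{equation}
Apply \eqref{eq:plant} to $u_+$, and use \eqref{eq:Sigma}, $\F_\Lambda(u_+)\le\F_\Lambda(u)$ and $19\eta\le1/2$. This gives $\T_\Lambda(u_+)\le CR$.

If $\T_\Lambda(u)\le0$, the lemma is trivial. Otherwise $\T_\Lambda(u_-)\le\T_\Lambda(u_+)$, so \eqref{eq:Sigma} gives $\Sigma(u)=\Sigma(u_+)+\Sigma(u_-)\le CR$. The lemma now follows from \eqref{eq:plant}.
\end{proof}

\subsubsection{Completing the proof}
Let $c_1$ be a small universal constant, and put
\[
\delta_1=\delta/2,\qquad m=n/\delta_1,\qquad\lambda=m\mu,\qquad\eta=c_1\delta,\qquad A=\lceil\eta^{-2}\rceil,\qquad M=Am .
\]
If the constant $c$ in the theorem is at most $c_1^5/8$, then $Ms\log(K+1)\le\eta^3$. In particular $ms\le\eta^2$.

Fix any $g$, let $B=\F_\lambda(g)+m\iota$, and write $g=h+u$ as in Lemma \ref{lem:decomp}. By part (i) of that lemma and \eqref{eq:split},
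\[
\F_{A\lambda}(u)\le\F_{A\lambda}(g)+CA\eta B\le A\big(\F_\lambda(g)+C\eta B\big).
\]
So the quantity $R$ in Lemma \ref{lem:plant}, with $\Lambda=A\lambda$, is at most $CAB$. That lemma and Lemma \ref{lem:decomp}(ii) give
\[
\T_\lambda(g)=\T_\lambda(h)+\frac1A\T_{A\lambda}(u)\le\F_\lambda(g)+m\iota+C\eta B=(1+C\eta)B .
\]
For small enough $c_1$, it follows that
\[
\F_\lambda(g)-(1-\delta_1)\T_\lambda(g)\ge-m\iota\qquad\text{for all }g.
\]
The left side is a maximum, over a compact convex set of couplings, of an expression that is concave and continuous in the coupling and affine in $g$. By the minimax theorem, a single coupling of $W\sim\pi$ and $N\sim\Poi(\lambda)$ satisfies the inequality for all $g$. For this coupling,
\begin{equation}\label{eq:poisson}
\E[N(z)|W]=m\mu(z)\big(1+(1-\delta_1)(f_W(z)-1)\big),\qquad I(W;N)\le m\iota .
\end{equation}

It remains to fix the sample size. Let $k$ be the number of points of $N$. Since $\mu(f_w)=1$, \eqref{eq:poisson} gives $\E[k|W]=m$. Add $n$ fresh samples from $\mu$, list the $k+n$ points in uniformly random order, and let $S$ be the first $n$ of them. Finally, reweight the whole probability space by the factor $(k+n)/(m+n)$. Denote the new law by $\tilde{\mathbb P}$.

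The factor has conditional mean one given $W$, so $W\sim\pi$ under $\tilde{\mathbb P}$. Conditional laws given $k$ are unchanged, so $S\sim\mu^{\otimes n}$ and $S$ is independent of $k$. For each $i$,
\[
\tilde{\mathbb P}(Z_i=z|W)=\frac{\E[N(z)|W]+n\mu(z)}{m+n}=\mu(z)\Big(1+\frac{1-\delta_1}{1+\delta_1}\,(f_W(z)-1)\Big).
\]
Given $k$, the listed points are independent, and their joint law with $W$ is exchangeable. Hence the information that the $i$-th point adds about $W$ is nondecreasing in $i$. The first $n$ points therefore carry at most $\frac n{k+n}I(W;N|k=\cdot)$ nats. Averaging under $\tilde{\mathbb P}$ cancels the factor $k+n$:
\[
\tilde I(W;S)\le\tilde I(W;S|k)\le\frac n{m+n}\,I(W;N|k)\le\frac n{m+n}\,I(W;N)\le n\iota .
\]
We have $\frac{1-\delta_1}{1+\delta_1}\ge1-\delta$. With a suitable probability, replace the output by an independent draw from $\pi$. This makes every marginal exactly $P^{(\delta)}$ and does not increase the information. \qed

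\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}
Let $W$ be uniform on $\{\pm1\}^{J\times M}$. Let $Z=((i_j,W_{j,i_j}))_{j\le J}$, where the indices $i_j$ are independent and uniform on $\{1,\dots,M\}$. Call this law $P_0$, and take $P=P_0^{(\delta)}$. Then $\mu$ is uniform and $\delta\le f\le2^J$.

Order the entries of $W$. They are independent, so for any set $\mathcal A$ of entries, $I(U;W_{\mathcal A})\le\sum_{a\in\mathcal A}I(U;W_a|W_{<a})$. Each entry is revealed by $Z$ with probability $1/M$. Hence $s^*(P_0)\le1/M$, and by convexity $s^*(P)\le1/M$.

Say that two samples conflict if they report opposite signs for some entry. A sample from $\mu$ conflicts with any fixed sample with probability
\[
p=1-\Big(1-\frac1{2M}\Big)^J\in\Big[\frac J{4M},\frac1{20}\Big].
\]
Suppose that $P$ is $n$-realizable, and keep the first $k=\min(n,\lfloor1/(4p)\rfloor)$ samples. Call a conflicting pair isolated if neither member conflicts with another of these samples. The expected number of isolated pairs is at least $\binom k2p(1-2kp)\ge k(k-1)p/4$.

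Isolated pairs are disjoint, and each contains a sample that disagrees with $W$. Under $P$, a sample disagrees with $W$ with probability at most $\delta$. So $k(k-1)p/4\le\delta k$, that is, $k\le1+4\delta/p$. As $\delta\le1/32$ and $p\le1/20$, this is less than $\lfloor1/(4p)\rfloor$. Therefore $n=k\le1+16\delta M/J\le1+12\delta M/\log K$. \qed

\subsection{Proof of Corollary \ref{cor:gen}}\label{pf:gen}
Take an algorithm with $I(W;S)\le r$. Its averaged marginal $P$ is $n$-realizable with $J_n(P)\le r$, and its generalization error is $\E_P[L(W)-\ell(W,Z)]$. The upper bound follows from \eqref{eq:necessary}.

Conversely, take $P$ with $Z$-marginal $\mu$, $\iota\le r/n$ and $s^*(P)\le t_n$. Then $f_w(z)\le1/\mu(z)\le K$. By Theorem \ref{thm:general}, some algorithm with $I(W;S)\le r$ has marginal $P^{(\delta)}$. Its generalization error is
\[
\E_P[L(W)-\ell(W,Z)]-\delta\,\E_P\big[\mu(\ell(W,\cdot))-\ell(W,Z)\big].
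\]
The second expectation is at most $\D_*^0(r/n,t_n)$. Now take the supremum over $P$. \qed

\subsection{Proof of Theorem \ref{thm:mismatch}}\label{pf:mismatch}
Let $(W,S)$ have all marginals equal to $P$, and generate $U$ from $W$. Then
\[
D(P_S\|\mu^{\otimes n})=\sum_iH(Z_i)-H(S)\ge\sum_iI(U;Z_i)-I(U;S)\ge nI(U;Z)-I(U;W).
\]
This proves the lower bound.

For the upper bound, let $U$ attain $\mathsf B(m)$. A finite-valued maximizer exists by Carath\'eodory's theorem. Let $P_u$ be the law of $(W,Z)$ given $U=u$, and let $\mu_u$ be its $Z$-marginal. Then $s^*(P_u)\le1/m$ for every $u$. Otherwise we could append to $U$, on the event $U=u$, a variable $U'$ with $I(U';Z|U=u)>I(U';W|U=u)/m$, and the chain rule would contradict maximality.

The likelihood ratio of $P_u$ is $f_w(z)/\E[f_W(z)|U=u]$, which lies in $[\delta/K,K/\delta]$. By Theorem \ref{thm:exact}, each $P_u$ is $n$-realizable. Draw $U$, set $\mu'=\mu_U$, draw $S$ i.i.d.\ from $\mu'$, and run the algorithm that realizes $P_U$. Every marginal is then $P$. By convexity of divergence,
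\[
\frac1nD(P_S\|\mu^{\otimes n})\le\E\,D(\mu'\|\mu)=I(U;Z).
\]
Finally, $\mathsf B(m)\ge0$ implies $I(U;W)\le mI(U;Z)$. Hence $\mathsf B(m/\epsilon)\ge(1-\epsilon)I(U;Z)$. \qed

\end{document}
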